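# Affine Policies in Quadratic Signaling with Gaussian Prior Mismatch: Strict Suboptimality, Exact Local Loss and a Global Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Stackelberg signaling game of Kazıklı, Sarıtaş, Gezici and Yüksel, in which a scalar source is sent over a Gaussian channel and the encoder and decoder hold different Gaussian priors. Two numerical examples in their work show that affine encoders can be suboptimal. We bound what arbitrary, possibly randomized, encoders can gain. Under a hard average power constraint, every mismatch makes affine encoders strictly suboptimal. At a fixed signal-to-noise ratio (SNR), as the mismatch tends to zero, we determine their loss up to a factor $1+o(1)$, by an explicit encoder and a matching lower bound. The loss is of sixth order for a pure mean error. Apart from one SNR in each case, it is of fourth order for a pure variance error and of eighth order along a parabola of joint errors. Finally, for all Gaussian priors and all SNRs, the optimal cost is at least an absolute constant times the smaller of the affine cost and the encoder's prior variance. In particular, affine encoders are optimal within a constant factor whenever the means agree.

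## I. Introduction

Scaling is an optimal way to send a scalar Gaussian source over a Gaussian channel under quadratic distortion [1]. This conclusion presumes that both ends agree on the source distribution. Kazıklı, Sarıtaş, Gezici and Yüksel [2] removed that presumption. In their Stackelberg model, the encoder commits to a policy, the decoder forms the conditional mean under its own prior, and the encoder measures the error under a different prior. They solved this game within the affine class. They also gave two parameter choices at which a one-bit quantizer numerically outperforms every affine encoder.

In those examples the two variances differ by factors of 25 and 3. The examples therefore do not decide whether affine encoders remain optimal under a small mismatch, and they do not limit what a better encoder could achieve. We address both questions.

### A. Preliminaries

The source $M$ has prior $\phi_e=\mathcal N(\mu_e,\sigma_e^2)$ for the encoder and $\phi_d=\mathcal N(\mu_d,\sigma_d^2)$ for the decoder. We write $\mathbb E_e,\mathbb P_e$ and $\mathbb E_d,\mathbb P_d$ accordingly. An encoder is any stochastic kernel, represented as $X=\gamma(M,\xi)$ with a private uniform variable $\xi$. The decoder observes $Y=X+W$, where $W\sim\mathcal N(0,\sigma_W^2)$ is independent of $(M,\xi)$.

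We center and scale the source by $\mu_e$ and $\sigma_e$, scale the channel by $\sigma_W$, and measure costs in units of $\sigma_e^2$. Then
$$\phi_e=\mathcal N(0,1),\qquad \phi_d=\mathcal N(\mu,s^2),\qquad W\sim\mathcal N(0,1),$$
where $\mu=(\mu_d-\mu_e)/\sigma_e$ and $s=\sigma_d/\sigma_e>0$. The size of the mismatch is
$$\epsilon=|\mu|+|s^2-1|.$$

Let $g_e(y)=\mathbb E_e[M|Y=y]$ and $g_d(y)=\mathbb E_d[M|Y=y]$. The decoder's best response is $g_d$, so the encoder's distortion is
$$J(\gamma)=\mathbb E_e(M-g_d(Y))^2=\mathbb E_e(M-g_e(Y))^2+\mathbb E_e(g_d(Y)-g_e(Y))^2. \tag{1}$$

Under the *hard power constraint*, an encoder is admissible if $\mathbb E_eX^2\le P$, where $P>0$ is the SNR. The Stackelberg cost $J^*(P)$ is the infimum of $J$ over admissible encoders, and $J_{\rm aff}(P)$ is the infimum over the affine ones. Under the *soft power constraint*, the objective is $J(\gamma)+\lambda\mathbb E_eX^2$, and the two infima are denoted by $J^*_\lambda$ and $J_{{\rm aff},\lambda}$.

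We use the notation
$$a=\sqrt P,\qquad D=\frac1{1+P},\qquad \rho=\sqrt{PD},$$
$$\nu=\frac{\mu}{1+Ps^2},\qquad \tau=\frac{s^2-1}{1+Ps^2},\qquad \omega=\frac{Ps^2}{1+Ps^2}.$$
The team cost $D$ is a lower bound on $J^*(P)$, by (1) and [1]. The linear encoder $X=aM$ has distortion
$$J_{\rm lin}(P)=D+\nu^2+\rho^2\tau^2=\frac{1+\mu^2+Ps^4}{(1+Ps^2)^2}. \tag{2}$$
By [2, Theorems II.4 and II.5], $J_{\rm aff}(P)=\min\{J_{\rm lin}(P),\,1+\mu^2\}$. The second value is the cost of a constant, non-informative encoder.

### B. Literature Review

The closest work is [2]. Earlier, Başar [3] found that subjective Gaussian models can produce nonlinear Stackelberg solutions in quadratic decision problems. Alonso and Câmara [4] studied persuasion with heterogeneous priors. When the players share a Gaussian prior and differ in their quadratic objectives, linear encoders are exactly optimal in the scalar models of [5] and [6]. Conditions for the optimality of uncoded or linear transmission with a common prior appear in [7], [8].

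Similar questions have been studied for Witsenhausen's counterexample [9]. There, affine policies can lose an unbounded factor [10], lattice policies are optimal within a constant factor [11], and the region of affine optimality was recently characterized [12]. The results of [5]–[12] assume a common prior. Here the decoder is not optimal for the cost being minimized, and the second term of (1) must be controlled for every encoder.

Three ideas in our proofs come from earlier work. Hermite perturbations were used by Abbe and Zheng [13] to improve on Gaussian inputs in networks. Identity (8) below is the classical converse of [1], [7] with its remainder retained. Linearizing square roots of densities is Le Cam's device; see [14, Ch. 7].

### C. Contributions

All results concern scalar Gaussian priors, and all lower bounds allow randomized encoders.

1. Under any mismatch, every nonconstant affine encoder can be improved in both power and distortion. Under the hard constraint, no affine encoder is then optimal (Theorem II.1).
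2. At fixed SNR, we find the exact asymptotics of $J_{\rm aff}-J^*$ as $\epsilon\to0$ (Theorem II.2). This gap lies between constant multiples of $\epsilon^8$ and $\epsilon^4$, and both exponents occur. The lower bound rests on a stability estimate for uncoded transmission (Proposition II.1).
3. We prove $J^*\ge c_0\min\{J_{\rm aff},1\}$ with an absolute constant $c_0>0$. For equal means and $s^2\ge1/2$, the supremum of $J_{\rm aff}/J^*$ is exactly 2 (Theorem II.3).

## II. Stackelberg Equilibria without the Affine Restriction

### A. Strict Suboptimality under Every Mismatch

**Theorem II.1.** Suppose that $\phi_e\ne\phi_d$.

(i) For every nonconstant affine encoder, some deterministic encoder has strictly smaller power and strictly smaller distortion. Hence no informative affine encoder is optimal under either power constraint.

(ii) $J^*(P)<J_{\rm aff}(P)$ for every $P>0$.

*Proof:* See Section V-B.

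**Remark II.1.** Part (ii) shows that the non-informative equilibria in [2, Theorem II.4] arise only from the affine restriction. Under the hard constraint, an unrestricted encoder always benefits from transmitting.

### B. The Exact Loss around the Team Setup

Define
$$\Psi(t)=\Big[\nu+(2\omega-1)\tau t+t(\nu+\omega\tau t)^2\Big]e^{\nu t+(1+\omega)\tau t^2/2},\qquad \psi_n=\Psi^{(n)}(0),$$
and let $\theta_n=\rho^{n-1}(nD-\rho^2)$ for $n\ge0$. We show in Section V-C that $\sup_n|\theta_n|<1$. Put
$$\Gamma=\rho^2\sum_{n=2}^5\frac{\psi_n^2}{n!\,(1-\theta_n^2)}. \tag{3}$$
The first two coefficients in this sum are
$$\psi_2=\nu\big[3\nu^2+(9\omega-1)\tau\big],\qquad
\psi_3=4\nu^4+3(8\omega+1)\nu^2\tau+3(4\omega^2+\omega-1)\tau^2. \tag{4}$$

The following is our main result.

**Theorem II.2.** As $\epsilon\to0$, uniformly for $P$ in a compact subinterval of $(0,\infty)$,
$$J_{\rm aff}(P)-J^*(P)=(1+o(1))\,\Gamma .$$
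Moreover, $c\epsilon^8\le\Gamma\le C\epsilon^4$ for small $\epsilon$, where $c,C>0$ depend only on the interval.

*Proof:* See Section V-D.

No relation between the mean error and the variance error is assumed. Particular relations give different orders.

**Corollary II.1.** Fix $P>0$ and let $\epsilon\to0$.

(i) If $\mu=0$ and $P\neq(1+\sqrt{17})/8$, then
$$J_{\rm aff}-J^*\sim\frac{3P(4P^2-P-1)^2}{2(1+P)^5(1+5P)(1-P+2P^2)}\,(s^2-1)^4 .$$
At the excluded SNR, the gap has exact order $(s^2-1)^6$.

(ii) If $s=1$, then
$$J_{\rm aff}-J^*\sim\frac{9P}{2(1+P)^4(1-P+7P^2)}\,\mu^6 .$$

(iii) If $P\ne1/8$ and $s^2=1+3\mu^2/(1-8P)$, the gap has exact order $\mu^8$.

**Corollary II.2.** Fix $0<\lambda<1$. As $\epsilon\to0$, we have $J_{{\rm aff},\lambda}-J^*_\lambda=(1+o(1))\Gamma$, where $\Gamma$ is evaluated at the power of the best affine encoder.

*Proof of the corollaries:* See Section V-E.

**Remark II.2.** By (2), the mismatch costs the affine encoder an amount of order $\epsilon^2$. The team lower bound used in [2] leaves open whether a nonlinear encoder can recover all of this amount. Theorem II.2 shows that it can recover only a fraction $O(\epsilon^2)$.

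A Taylor expansion does not prove the lower bound in Theorem II.2, because an encoder may depart arbitrarily far from linearity on rare events. The next result handles such encoders. For an admissible encoder, let
$$\mathcal E=\mathbb E_e(M-g_e(Y))^2-D,\qquad F=X-aM,\qquad \delta^2=\mathbb E_e\min\{F^2,1\}.$$
Also let $\tilde F=F\mathbf 1_{\{|F|\le1\}}$ and $f_n=\mathbb E_e[\tilde Fh_n(M)]$. Here $h_n$ are the orthonormal Hermite polynomials, defined by $e^{tm-t^2/2}=\sum_n t^nh_n(m)/\sqrt{n!}$.

**Proposition II.1.** Consider a sequence of admissible encoders with $\mathcal E\to0$, where $P$ stays in a compact subinterval of $(0,\infty)$. After replacing $X$ by $-X$ where necessary,
$$\delta^2=O(\mathcal E),\qquad D\sum_{n=2}^5(1-\theta_n^2)f_n^2\le(1+o(1))\,\mathcal E .$$

*Proof:* See Section V-C.

### C. A Lower Bound for Arbitrary Gaussian Priors

**Theorem II.3.**

(i) There is an absolute constant $c_0>0$ such that, for all $\mu$, $s$ and $P$,
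$$J^*(P)\ge c_0\min\{J_{\rm aff}(P),1\}.$$
In particular, $J^*(P)\ge c_0J_{\rm aff}(P)$ whenever $\mu=0$.

(ii) If $\mu=0$ and $s^2\ge1/2$, then $J_{\rm aff}(P)\le2J^*(P)$. The constant 2 cannot be reduced.

(iii) The minimum with 1 cannot be removed from (i). For $s=1$ and fixed $P$, we have $J_{\rm aff}/J^*\to\infty$ as $\mu\to\infty$.

*Proof:* See Section V-F.

## III. Numerical Examples

The table evaluates our formulas at $P=1$, where $D=1/2$. Each entry is a leading term. The last column is the correction to $X=M$ made by the encoder of Section V-D, before truncation and power adjustment.

| Mismatch | $J_{\rm aff}-D$ | $J_{\rm aff}-J^*$ | Correction |
|---|---|---|---|
| $\mu=0$ | $\frac18(s^2-1)^2$ | $\frac1{64}(s^2-1)^4$ | $\frac1{12}(s^2-1)^2(M^3-3M)$ |
| $s=1$ | $\frac14\mu^2$ | $\frac9{224}\mu^6$ | $\frac3{14}\mu^3(M^2-1)$ |
| $s^2=1-\frac37\mu^2$ | $\frac14\mu^2$ | $(\frac{95}{588})^2\mu^8$ | $-\frac{95}{882}\mu^4(M^3-3M)$ |

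## IV. Concluding Remarks

For scalar Gaussian priors and a hard power constraint, affine encoders are optimal exactly when the priors coincide. At fixed SNR, however, their loss is at most of fourth order in a small mismatch, and (3) gives it asymptotically. When the means agree, they lose at most a constant factor for any mismatch. We have not determined the best constant $c_0$, or the prices $\lambda$ at which a non-informative encoder is optimal under the soft constraint.

## V. Appendix

Let $\varphi$ be the standard normal density. Let $\mathbb P_0$ be the law of $(M,\xi,Y)$ under $\phi_e$ and the encoder $X=aM$. In expressions under $\mathbb P_0$, the symbol $W$ means $Y-aM$. Norms and inner products refer to $\mathbb P_0$, and $\|\cdot\|$ is the $L^2$ norm. In asymptotic statements, $c$ and $C$ are positive constants that may depend on the compact interval containing $P$, but not on the encoder or the mismatch.

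### A. The First Variation at the Linear Encoder

Under $X=aM$, the encoder's posterior is $\mathcal N(aDy,D)$. The decoder's posterior is $\mathcal N(g_0(y),D')$, where $D'=(1+\tau)D$ and $g_0(y)=aD'y+\nu$. Let $\ell(m,y)$ be the second density divided by the first, and set
$$b(y)=g_0(y)-aDy=\nu+\tau aDy,$$
$$\Lambda(m,y)=2b(y)\big(\ell(m,y)-1\big)\big(m-g_0(y)\big)-b(y)^2,\qquad \beta_n=\mathbb E_0[\Lambda Wh_n(M)].$$

**Lemma V.1.** For all $\mu,s,P$, we have $\mathbb E_0\Lambda=J_{\rm lin}-D$, $\beta_0=0$, and $\beta_n=-2aD'\psi_n/\sqrt{n!}$ for $n\ge2$.

*Proof:* Since $\mathbb E_0[(\ell-1)(M-g_0)|Y]=b$, we have $\mathbb E_0\Lambda=\mathbb E_0b^2=J_{\rm lin}-D$.

Under the probability measure $\ell\,d\mathbb P_0$, we have $Y\sim\mathcal N(0,1/D)$ and $M|Y\sim\mathcal N(g_0(Y),D')$. Thus $M,b,W$ are jointly Gaussian with means $\nu,\nu,-a\nu$. Using $\omega=PD'$, we find
$$\operatorname{Var}M=1+(1+\omega)\tau,\qquad \operatorname{Cov}(b,M)=\omega\tau,$$
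$$\operatorname{Cov}(W,M)=-a\omega\tau,\qquad \operatorname{Cov}(b,W)=a(1-\omega)\tau.$$
Let $e_t=e^{tM-t^2/2}$. Tilting by $e_t$ preserves covariances and shifts each mean by $t$ times the covariance with $M$. Integrating by parts in $m$ at fixed $y$, and then tilting, gives
$$\mathbb E_0[\ell b(M-g_0)We_t]=D'\,\mathbb E_0[\ell b(tW-a)e_t]=-aD'\Psi(t).$$

The remaining part of $\Lambda$ is the quadratic polynomial $\Lambda_1=-2b(m-g_0)-b^2$. The function $\mathbb E_0[\Lambda_1W|M]=\mathbb E_0[\partial_y\Lambda_1|M]$ is affine and has mean $2aD'\nu$. It contributes nothing to $\beta_n$ for $n\ge2$, and it cancels $-2aD'\Psi(0)$ in $\beta_0$. ∎

In particular,
$$\sum_{n=2}^5\frac{\beta_n^2}{4D(1-\theta_n^2)}=(1+\tau)^2\,\Gamma. \tag{5}$$

**Lemma V.2.** If $(\nu,\tau)\ne(0,0)$ and $0<\omega<1$, then $(\psi_2,\psi_3,\psi_5)\ne0$. As $\epsilon\to0$, we have $c\epsilon^8\le\Gamma\le C\epsilon^4$ and $\sum_{n\ge6}\beta_n^2=o(\Gamma)$.

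*Proof:* If $\nu=0$, then
$$\psi_3=3(4\omega^2+\omega-1)\tau^2,\qquad \psi_5=15(1+\omega)(6\omega^2+\omega-1)\tau^3, \tag{6}$$
and these cannot both vanish. If $\nu\ne0$ and $\psi_2=0$, then $3\nu^2=(1-9\omega)\tau$. Substitution in (4) gives
$$\psi_3=-\tfrac29(7+27\omega+108\omega^2)\tau^2\ne0 .$$

At fixed $\omega$, replacing $(\nu,\tau)$ by $(\alpha\nu,\alpha^2\tau)$ multiplies $\psi_n$ by $\alpha^{n+1}$. For $n\ge2$, every monomial of $\psi_n$ therefore has degree at least two in $(\nu,\tau)$, so $\Gamma\le C\epsilon^4$. Now put $\alpha=(\nu^2+|\tau|)^{1/2}$. The first assertion and compactness of the set $\{\alpha=1\}$ give $\Gamma\ge c\alpha^{12}$ for $\alpha\le1$.

On $\{\alpha=1\}$, we have $|\Psi(t)|\le Ce^{2|t|^2}$ for complex $t$. Cauchy's estimate at radius $\sqrt n$, followed by scaling, gives $\psi_n^2/n!\le Ce^{4n}\alpha^{2n+2}$. Hence $\sum_{n\ge6}\beta_n^2=O(\alpha^{14})=o(\Gamma)$.

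Finally, for $0<|\nu|\le1$ and $x=\tau/\nu^2$,
$$\frac{\psi_2^2+\psi_3^2}{\nu^8}\ge\big(3+(9\omega-1)x\big)^2+\big(4+3(8\omega+1)x+3(4\omega^2+\omega-1)x^2\big)^2 .$$
The right side has no zero, as shown above. It tends to infinity with $|x|$ uniformly in $\omega$, because $9\omega-1$ and $4\omega^2+\omega-1$ have no common root. It is therefore bounded away from zero, and $\Gamma\ge c(\nu^8+\tau^6)\ge c\epsilon^8$. ∎

### B. Proof of Theorem II.1

(i) Translating or reflecting $X$ does not change $J$, and centering $X$ does not increase its power. It therefore suffices to improve on $X=aM$ with $a>0$.

Take $X=aM+tf(M)$, where $f$ is continuous with compact support. Under either prior, the density of $(M,Y)$ is multiplied by $\exp\{t(y-am)f(m)-t^2f(m)^2/2\}$. For $|t|\le1$, this factor, its reciprocal and its derivative in $t$ are bounded by $C_fe^{C_f|y|}$. We may thus differentiate under the integrals. At $t=0$,
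$$\partial_tg_d(y)=\mathbb E_0[\ell(M-g_0)Wf\,|\,Y=y],$$
$$\partial_tJ=\mathbb E_0\big[\{(M-g_0)^2+2b\ell(M-g_0)\}Wf\big]=\int fG\varphi .$$
Here $G(m)$ differs from $\mathbb E_0[\Lambda W|M=m]$ by an affine function. By Lemmas V.1 and V.2, $G$ is not affine.

The derivative of the power is $2a\int f(m)m\varphi(m)\,dm$. The two derivatives are therefore linearly independent functionals of $f$. Choose $f$ so that both are negative, and take $t>0$ small.

(ii) It remains to improve on the constant encoder. The functions $\phi_d$, $(m-\mu)\phi_d$ and $(m-\mu)\phi_e$ are linearly independent, since $\phi_e/\phi_d$ is not rational. Hence some continuous, compactly supported $f$ satisfies
$$\mathbb E_df=0,\qquad \mathbb E_d[(M-\mu)f]=\mathbb E_e[(M-\mu)f]=1 .$$
For $X=tf(M)$ with small $t>0$, Bayes' formula gives
$$g_d(y)=\mu+ty+k t^2(y^2-1)+O(t^3e^{C_f|y|})$$
for a constant $k$. Consequently $J=1+\mu^2-2t^2+t^2+O(t^3)<1+\mu^2$. The power is $O(t^2)$, so the encoder is admissible. ∎

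### C. Proof of Proposition II.1

Under $\mathbb P_0$, the variables
$$Z=\sqrt D\,Y=\rho M+\sqrt D\,W,\qquad N=(M-\rho Z)/\sqrt D=\sqrt D\,M-\rho W$$
are independent and standard normal. Recall that $h_n'=\sqrt n\,h_{n-1}$ and $\mathbb E_0[h_i(M)h_j(Z)]=\rho^j\mathbf 1_{\{i=j\}}$. Integration by parts in $N$, and then in $W$, gives
$$\langle Wh_i(M),Nh_j(Z)\rangle=D\,\mathbb E_0[h_i'(M)h_j'(Z)]-\rho\,\mathbb E_0[h_i(M)h_j(Z)]=\theta_j\mathbf 1_{\{i=j\}}. \tag{7}$$
The polynomials $Wh_n(M)$ and $Nh_n(Z)$ have unit norm. They are not proportional, since only the first vanishes on $W=0$. Thus $|\theta_n|<1$. Since $\theta_n\to0$ locally uniformly in $P$, there is $\theta<1$ that bounds all $|\theta_n|$ on our interval.

Write a decoder as $g(Y)=\rho Z+\sqrt D\,v(Z)$. The actual law $\mathbb P_e$ has density $e^{WF-F^2/2}$ with respect to $\mathbb P_0$. Let $\mathbb Q_v$ be the probability measure with density $e^{Nv-v^2/2}$. Then
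$$\log\frac{d\mathbb P_e}{d\mathbb Q_v}=\tfrac12\big[Z^2+(N-v)^2-M^2-(Y-X)^2\big].$$
Taking expectations, with ${\rm KL}$ denoting relative entropy, yields
$$\mathbb E_e(M-g(Y))^2-D=2D\,{\rm KL}(\mathbb P_e\|\mathbb Q_v)+D^2(P-\mathbb E_eX^2). \tag{8}$$
In the rest of this proof, $v$ corresponds to $g=g_e$.

*Step 1: Convergence to the linear encoder.* First suppose that $\mathcal E=0$. Then $\mathbb E_eX^2=P$ and $\mathbb P_e=\mathbb Q_v$. Since $g_e$ is continuous, almost every realization $(m,x)$ satisfies
$$m^2+(y-x)^2=Dy^2+(m-g_e(y))^2/D\qquad\text{for all }y .$$
Subtracting two such identities with different $m$ shows that $g_e(y)=ky+l$. The coefficients of $y^2$ and $y$ give $k=\pm aD$ and $x=\pm a(m-l)$. The power then forces $l=0$.

Now consider the given sequence. The laws of $(M,X)$ are tight, so take any subsequence along which they and $P$ converge. The functions $A_i(y)=\mathbb E_e[M^i\varphi(y-X)]$, $i=0,1,2$, converge pointwise because the law of $M$ is fixed. They are equi-Lipschitz, so the convergence is locally uniform.

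We have $g_e=A_1/A_0$ and $D+\mathcal E=\int(A_2-A_1^2/A_0)\,dy$. By Fatou's lemma, the limit encoder is admissible and has $\mathcal E=0$. It is therefore $\pm aM$. Choosing each sign to minimize $\delta$, we obtain
$$\delta\to0,\qquad \mathbb E_0\min\{v^2,1\}\to0 .$$

*Step 2: Rare large departures.* Put
$$U=e^{WF/2-F^2/4}-1,\qquad V=e^{Nv/2-v^2/4}-1 .$$
Then $\|U\|^2=2\mathbb E_0(1-e^{-F^2/8})$ is comparable to $\delta^2$. Likewise, $\|V\|^2$ is comparable to $\mathbb E_0\min\{v^2,1\}$. Relative entropy dominates squared Hellinger distance, so (8) gives
$$\|U-V\|^2\le\mathcal E/(2D). \tag{9}$$
Fix $0<\eta<1$, and let $A=\{|F|>\eta\}$ and $B=\{|v|>\eta\}$. We claim that
$$\mathbb E_0[(\mathbf 1_A+\mathbf 1_B)|UV|]\le o(1)\,\|U\|\|V\|. \tag{10}$$

We need an elementary bound. Let $0\le\chi\le1$ and $q=\int\varphi\chi>0$, and let $R>0$ solve $\varphi(R)/R=q$. Splitting the integral at $|m|=R$ gives
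$$\int\sqrt\varphi\,\chi\le\frac q{\sqrt{\varphi(R)}}+\frac{4\sqrt{\varphi(R)}}R=5\sqrt{q/R}. \tag{11}$$
Here $R\to\infty$ as $q\to0$.

Let $k(w,x)=|\sqrt{\varphi(w-x)}-\sqrt{\varphi(w)}|$. Then $k(w,x)\le\min\{|x|,1\}$ and $\int k(w,x)\,dw\le C$. In the coordinates $(m,\xi,z)$, the density of $\mathbb P_0$ is $D^{-1/2}\varphi(m)\varphi(w)=D^{-1/2}\varphi(z)\varphi(n)$. Hence
$$\mathbb E_0[\mathbf 1_A|UV|]\le C\int\sqrt{\varphi(z)}\min\{|v(z)|,1\}\Big(\int\sqrt{\varphi(m)}\,\chi_z(m)\,dm\Big)dz,$$
where $\chi_z(m)=\int_0^1\mathbf 1_A\,k(w,F)\,d\xi\in[0,1]$.

For every $z$, we have $\int\varphi\chi_z\,dm\le\mathbb P_0(A)\to0$. Also, $\iint\varphi\chi_z\,dm\,dz\le C\,\mathbb P_0(A)$. By Cauchy–Schwarz and (11), the last display is at most $o(1)\|V\|\sqrt{\mathbb P_0(A)}$. Since $\mathbb P_0(A)\le C\|U\|^2/\eta^2$, this proves the part of (10) involving $A$. For $B$, exchange the roles of $(m,\xi)$ and $z$, and apply (11) to $z\mapsto\mathbf 1_Bk(n,v)$.

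*Step 3: The bound on $\delta$.* For a constant $|x|\le1$, Taylor's formula gives
$$\|e^{Wx/2-x^2/4}-1-Wx/2\|\le Cx^2. \tag{12}$$
Thus $U\mathbf 1_{A^c}$ and $V\mathbf 1_{B^c}$ equal $WF\mathbf 1_{A^c}/2$ and $Nv\mathbf 1_{B^c}/2$, up to relative $L^2$ errors $O(\eta)$. By (7), the inner product of the latter two functions is at most $\theta$ times the product of their norms. Randomization causes no difficulty here, since averaging over $\xi$ preserves this inner product and does not increase the norms. With (10), we obtain
$$\langle U,V\rangle\le(\theta+C\eta+o(1))\|U\|\|V\|.$$
Choose $\eta$ so that $\theta+C\eta<1$. Then (9) yields $\|U\|^2+\|V\|^2=O(\mathcal E)$. In particular, $\delta^2=O(\mathcal E)$.

*Step 4: The constant.* We may assume $\mathcal E>0$. Let
$$S=\sum_{n=2}^5f_n\big(Wh_n(M)-\theta_nNh_n(Z)\big). \tag{13}$$
By (7), $S$ is orthogonal to $N$ times any square-integrable function of $Z$, and
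$$\langle S,W\tilde F\rangle=\|S\|^2=\sum_{n=2}^5(1-\theta_n^2)f_n^2 .$$
Also, $\|S\|_4\le C\|S\|$, because $S$ is a polynomial of degree at most six in $(M,W)$.

By (12), the conditional second moment of $U-W\tilde F/2$ given $(M,\xi)$ is at most $C\min\{F^4,1\}$. Hence $\|U-W\tilde F/2\|_{4/3}\le C\delta^{3/2}=o(\sqrt{\mathcal E})$. The same argument applies to $V-Nv\mathbf 1_{\{|v|\le1\}}/2$. Hölder's inequality gives
$$\langle S,U-V\rangle=\tfrac12\|S\|^2+o(\sqrt{\mathcal E})\|S\|. \tag{14}$$

Let $H=\{|U|,|V|\le\mathcal E^{1/4}\}$. Step 3 gives $\mathbb P_0(H^c)\to0$. The contribution of $H^c$ to the left side of (14) is therefore at most
$$\|S\|_4\,\mathbb P_0(H^c)^{1/4}\|U-V\|=o(\sqrt{\mathcal E})\|S\|.$$
With $p=(1+U)^2$ and $q=(1+V)^2$, the integrand $p\log(p/q)-p+q$ of the relative entropy is nonnegative. On $H$, it is at least $(2-o(1))(U-V)^2$. Thus (8) gives $\|(U-V)\mathbf 1_H\|^2\le(1+o(1))\mathcal E/(4D)$. Cauchy–Schwarz in (14) now yields $D\|S\|^2\le(1+o(1))\mathcal E$. ∎

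### D. Proof of Theorem II.2

We work along an arbitrary sequence with $\epsilon\to0$ and $P$ in the compact interval. This gives the stated uniformity. For small $\epsilon$, we have $J_{\rm aff}=J_{\rm lin}$.

Put $T=\log(1/\epsilon)$. Call a quantity *negligible* if it is $O(\epsilon^k)$ for every $k$, uniformly over admissible encoders. For example, $e^{-cT^2}$ is negligible. By Lemma V.2, negligible quantities are $o(\Gamma)$.

We first linearize the second term of (1).

**Lemma V.3.** For small $\epsilon$, every admissible encoder satisfies $|g_e(y)|+|g_d(y)|\le C(1+|y|)$. Up to a negligible error, it also satisfies
$$\mathbb E_e\big[(g_d-g_e)^2\mathbf 1_{\{|Y|\le T\}}\big]=J_{\rm lin}-D+\sum_{n\ge1}\beta_nf_n+O(\epsilon^2T^6\delta^2).$$

*Proof:* Markov's inequality gives $\mathbb P_e(|X|\le2a)\ge3/4$. The priors are close in total variation, so $\mathbb P_d(|X|\le2a)\ge1/2$. Both output densities are therefore at least $\frac12\varphi(|y|+2a)$. For either prior and its conditional mean $g$, Jensen's inequality gives
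$$e^{g(y)^2/4}\le\mathbb E[e^{M^2/4}|Y=y]\le C/\varphi(|y|+2a).$$
This proves the growth bound.

The definitions give $|\log\ell|\le C\epsilon(1+m^2+y^2)$ and $|b|\le C\epsilon(1+|y|)$. Hence
$$|\Lambda|\le C\epsilon^2(1+m^2+y^2)^2e^{C\epsilon(m^2+y^2)}. \tag{15}$$
Let $\Lambda_T=\Lambda\mathbf 1_{\{|m|,|y|\le T\}}$, so that $|\Lambda_T|\le C\epsilon^2T^4$.

Let $\pi_y$ be the posterior density under $\phi_e$ and the actual encoder, and let $\pi_y^0$ be the density of $\mathcal N(aDy,D)$. Write $\pi_y[\cdot]$ for integration in $m$. Define
$$r(y)=\int|\pi_y-\pi_y^0|\,dm\le2,\qquad \zeta(y)=\int_{|m|>T}e^{m^2/16}(\pi_y+\pi_y^0)\,dm .$$
We claim that
$$\mathbb E_er(Y)^2\le C\delta^2,\qquad \mathbb E_e[\zeta(Y)\mathbf 1_{\{|Y|\le T\}}]\text{ is negligible.} \tag{16}$$
For the first claim, let $p$ and $p_0$ be the densities of $Y$ under $\mathbb P_e$ and $\mathbb P_0$. Then
$$\sqrt p\,\Big(\sqrt{\pi_y}-\sqrt{\pi^0_y}\Big)=\Big(\sqrt{p\pi_y}-\sqrt{p_0\pi^0_y}\Big)-\sqrt{\pi^0_y}\,\big(\sqrt p-\sqrt{p_0}\big).$$
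Each term on the right has $L^2(dm\,dy)$ norm at most $\|U\|\le C\delta$, since marginalization does not increase Hellinger distance. Now use $r^2\le4\int(\sqrt{\pi_y}-\sqrt{\pi_y^0})^2dm$.

For the second claim, the part involving $\pi_y$ averages to at most $\mathbb E_e[e^{M^2/16}\mathbf 1_{\{|M|>T\}}]$. Since $aD\le1/2$, the other part is controlled by $\pi_y^0(m)\le C\varphi(m/2)$ for $|m|>T\ge|y|$.

Fix $|y|\le T$. On $|m|\le T$, the functions
$$\ell-1,\qquad \ell(m-g_0),\qquad (\ell-1)(m-g_0)$$
are $O(\epsilon T^2)$, $O(T)$ and $O(\epsilon T^3)$, respectively. On $|m|>T$, they and $\Lambda$ are bounded by $Ce^{m^2/16}$. Their integrals against $\pi_y^0$ are $0$, $0$ and $b$.

Put $u=g_d-g_0$ and $q=\pi_y[\ell-1]$. As a function of $m$, $\ell$ is proportional to $\phi_d/\phi_e$. Bayes' formula therefore reads
$$u(1+q)=\pi_y[\ell(m-g_0)]. \tag{17}$$
We have $|q|\le C(\epsilon T^2r+\zeta)$, and the growth bound gives $|u|\le CT$. Equation (17) then gives $|u|\le CT(r+\zeta)$. Using both bounds on $u$, we get
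$$|uq|\le C\epsilon T^3r^2+CT\zeta .$$

Again by (17), the difference $\Delta=g_d-g_e$ satisfies
$$\Delta=\pi_y[(\ell-1)(m-g_0)]-uq .$$
Hence $|\Delta-b|\le C\min\{T,\ \epsilon T^3r+T\zeta\}$. Since $\Delta^2=\pi_y[\Lambda]+(\Delta-b)^2-2buq$, it follows that
$$|\Delta^2-\pi_y[\Lambda_T]|\le C\epsilon^2T^6r^2+CT^2\zeta .$$
By (16), the expectation in the lemma equals $\mathbb E_e\Lambda_T$ up to the stated errors.

Finally, $\mathbb E_0|e^{WF-F^2/2}-1-W\tilde F|\le C\delta^2$. This follows from Taylor's formula where $|F|\le1$, and from the triangle inequality elsewhere. Thus
$$\mathbb E_e\Lambda_T=\mathbb E_0[\Lambda_T(1+W\tilde F)]+O(\epsilon^2T^4\delta^2).$$
By (15) and $|\tilde F|\le1$, replacing $\Lambda_T$ by $\Lambda$ on the right has a negligible effect. Lemma V.1 and Parseval's identity complete the proof. ∎

*Lower bound on $J^*$.* Choose admissible encoders with $J\le\min\{J_{\rm lin},J^*+\epsilon^9\}$. By (1) and (2), $\mathcal E=O(\epsilon^2)$. Proposition II.1 therefore applies, after sign changes that do not affect $J$.

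We first bound $f_1$. With $A=\{|F|>1\}$,
$$\mathbb E_eX^2-P=2af_1+\mathbb E_e\tilde F^2+\mathbb E_e[(X^2-PM^2)\mathbf 1_A].$$
The left side is $O(\mathcal E)$ by (8), and $\mathbb E_e\tilde F^2+\mathbb P_e(A)=\delta^2=O(\mathcal E)$. Up to a negligible term, $\mathbb E_e[M^2\mathbf 1_A]\le T^2\delta^2$. Also,
$$\mathbb E_e[X^2\mathbf 1_A]\le\mathbb E_e[Y^2\mathbf 1_A]\le T^2\delta^2+\mathbb E_e[Y^2\mathbf 1_{\{|Y|>T\}}].$$
To bound the last term, apply the entropy inequality
$$\mathbb E_e\Phi\le{\rm KL}(\mathbb P_e\|\mathbb Q_v)+\log\int e^\Phi\, d\mathbb Q_v$$
to $\Phi=\frac14Z^2\mathbf 1_{\{|Y|>T\}}$. Under $\mathbb Q_v$, $Z$ is standard normal, so the logarithm is negligible. We conclude that $|f_1|\le CT^2\mathcal E$ up to a negligible term. By (15), $\beta_1=O(\epsilon^2)$, so $|\beta_1f_1|\le o(1)(\mathcal E+\Gamma)$.

By Cauchy–Schwarz, (5) and Proposition II.1,
$$\Big|\sum_{n=2}^5\beta_nf_n\Big|\le(2+o(1))\sqrt{\Gamma\mathcal E}.$$
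The terms with $n\ge6$ contribute at most $o(1)\sqrt{\Gamma\mathcal E}$, by Lemma V.2 and $\sum f_n^2\le\delta^2$. Dropping the region $|Y|>T$ from the second term of (1) and applying Lemma V.3, we obtain
$$J-J_{\rm lin}\ge(1-o(1))\mathcal E-(2+o(1))\sqrt{\Gamma\mathcal E}-o(\Gamma)\ge-(1+o(1))\Gamma .$$
Since $\epsilon^9=o(\Gamma)$, the same bound holds for $J^*-J_{\rm lin}$.

*A matching encoder.* For $2\le n\le5$, put $f_n^*=-\beta_n/(2D(1-\theta_n^2))$. Take $X=aM+F$ with
$$F=\Big(\sum_{n=2}^5f_n^*h_n(M)-\kappa M\Big)\mathbf 1_{\{|M|\le T\}} .$$
For $|\kappa|\le1$, up to a negligible term,
$$\mathbb E_eX^2-P=-2a\kappa+\kappa^2+\sum_{n=2}^5(f_n^*)^2 .$$
The sum is comparable to $\Gamma$. By continuity, some $\kappa=O(\Gamma)$ makes the power exactly $P$. Then $\sup|F|=O(\epsilon^2T^5)$, so $\tilde F=F$ and $\delta^2=O(\Gamma)$. By (5), $\sum_{n\ge1}\beta_nf_n=-(2+o(1))\Gamma$.

Since $g_e$ minimizes the left side of (8), we may bound $\mathcal E$ using the comparison decoder
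$$v=\sum_{n=2}^5\theta_nf_n^*h_n(Z)\mathbf 1_{\{|Z|\le T\}} .$$
Let $L_1=WF-F^2/2$ and $L_2=Nv-v^2/2$. By Taylor's formula,
$$\mathcal E\le2D\,\mathbb E_0\big[e^{L_1}(L_1-L_2)-e^{L_1}+e^{L_2}\big]\le D\,\mathbb E_0\big[(L_1-L_2)^2e^{\max\{L_1,L_2\}}\big].$$
The exponential factor tends to 1 in $L^2$, because $\sup|F|$ and $\sup|v|$ tend to zero. Moreover, $\|L_1-L_2-S^*\|_4=O(\Gamma)$, where $S^*$ is (13) with coefficients $f_n^*$. Hence
$$\mathcal E\le D\|S^*\|^2+o(\Gamma)=(1+o(1))\Gamma .$$

For this encoder $|X|\le a|M|+1$. By the growth bound in Lemma V.3, the region $|Y|>T$ contributes a negligible amount to the second term of (1). That lemma now gives $J-J_{\rm lin}\le\Gamma-2\Gamma+o(\Gamma)$. ∎

### E. Proof of Corollaries II.1 and II.2

Direct calculation gives
$$1-\theta_2^2=D^3(1-P+7P^2),\qquad 1-\theta_3^2=D^4(1+5P)(1-P+2P^2),$$
together with $4\rho^4+\rho^2-1=D^2(4P^2-P-1)$ and $\omega=\rho^2(1+\tau)$.

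If $\mu=0$, then $\psi_2=\psi_4=0$ and $\tau\sim D(s^2-1)$. Part (i) of Corollary II.1 follows from (3) and (6). At the excluded SNR, $\psi_3=O(|\tau|^3)$ and $\psi_5$ has exact order $\tau^3$.

If $s=1$, then $\psi_2=3D^3\mu^3$ and the other coefficients in (3) are $O(\mu^4)$. This gives (ii).

In case (iii),
$$\psi_2=\frac{\mu\,[3\mu^2+(8Ps^2-1)(s^2-1)]}{(1+Ps^2)^3}=O(|\mu|^5),$$
and the other coefficients are again $O(\mu^4)$. Thus $\Gamma=O(\mu^8)$, and Lemma V.2 supplies the matching lower bound.

For Corollary II.2, put $K(P)=J_{\rm lin}(P)+\lambda P$. Then
$$J_{{\rm aff},\lambda}=\min_{P\ge0}K(P),\qquad J_\lambda^*=\inf_{P\ge0}\{J^*(P)+\lambda P\}.$$
By (2), $K$ differs from $1/(1+P)+\lambda P$ by $O(\epsilon^2)$, and the same holds for the first two derivatives. For small $\epsilon$, it therefore has a unique minimizer $P_\epsilon\to\lambda^{-1/2}-1>0$. On a fixed compact neighborhood of this limit,
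$$K(P)\ge K(P_\epsilon)+c(P-P_\epsilon)^2 .$$
Since $J^*(P)\ge1/(1+P)$, the infimum defining $J_\lambda^*$ may be restricted to that neighborhood.

There, $\sqrt{\Gamma(P)}$ is the norm of a vector whose derivative in $P$ is $O(\epsilon^2)$. Hence
$$\Gamma(P)\le(1+\epsilon)\Gamma(P_\epsilon)+C\epsilon^3(P-P_\epsilon)^2 .$$
Theorem II.2 now gives $J^*_\lambda\ge K(P_\epsilon)-(1+o(1))\Gamma(P_\epsilon)$. Taking $P=P_\epsilon$ gives the reverse bound. ∎

### F. Proof of Theorem II.3

(i) All constants in this part are absolute. By reflection, assume $\mu\le0$, and put $\kappa=(1+|\mu|)/s^2$. Then
$$(\log\phi_d)'(m)\le-\kappa\qquad\text{for }m\ge1. \tag{18}$$
Take an admissible encoder with distortion $J$. Set $R=\sqrt{1+P}$, $A=200$ and $d=A\sqrt J$. If $d>1/100$, then $J$ exceeds an absolute constant and we are done. Assume $d\le1/100$. Since $J\ge D$, we have $dR\ge A$, and in particular $P\ge R^2/2$.

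We will find two nearby channel outputs with well-separated estimates, and then show that a steep prior prevents this. Let $p$ be the output density under $\phi_e$. Call $y$ *good* if
$$|y|\le AR,\qquad p(y)\ge\frac1{A^2R},\qquad \mathbb P_e\big(|M-g_d(y)|\le d,\ |X-y|\le A\ \big|\ Y=y\big)\ge\frac12 .$$
By Markov's inequality, the first and third conditions fail with probabilities at most $A^{-2}$ and $4A^{-2}$. The probability that the first holds and the second fails is at most $2/A$. Since $\mathbb P_e(2\le M\le3)>0.021$, the event
$$\{Y\text{ is good},\ |M-g_d(Y)|\le d,\ 2\le M\le3\}$$
has probability at least $0.01$.

Choose a maximal $3d$-separated subset of $\{g_d(y):y\text{ good}\}\cap[2-d,3+d]$, and let $n$ be its size. On the event above, $M$ lies within $4d$ of this subset. Thus $0.01\le8nd\,\varphi(2)$, so $n\ge0.02/d\ge2$.

Choose a good preimage of each point. These preimages lie in $[-AR,AR]$, so two of them, $y$ and $y'$, satisfy
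$$|y-y'|\le CdR,\qquad g_d(y')\le u-3d,\qquad\text{where }u=g_d(y).$$
Let $B=\{|M-g_d(y')|\le d,\ |X-y'|\le A\}$. Since $y'$ is good,
$$\mathbb P_e(B)\ge\mathbb E_e[\mathbf 1_B\,\varphi(y'-X)]\ge p(y')/2\ge c/R .$$
On $B$, we have $1\le M\le u-2d$ and $|y-X|\le CdR$. By (18) and $\phi_e\le1$, we also have $\phi_d(M)/\phi_e(M)\ge e^{2\kappa d}\phi_d(u)$ there.

Because $u$ is the decoder's conditional mean at $y$,
$$\frac{cd}R\,e^{2\kappa d-C(dR)^2}\phi_d(u)\le\mathbb E_d[(u-M)_+\varphi(y-X)]=\mathbb E_d[(M-u)_+\varphi(y-X)]\le\frac{\phi_d(u)}{\kappa^2}.$$
The last inequality uses (18) and $\varphi\le1$. Rearranging gives
$$(\kappa d)^2e^{2\kappa d}\le CdR\,e^{C(dR)^2}.$$
Since $dR\ge1$, this implies $\kappa d\le C(dR)^2$, and so $\kappa^2/R^4\le CJ$. By (2),
$$J_{\rm aff}\le\frac1P+\frac{\kappa^2}{P^2}\le\frac2{R^2}+\frac{4\kappa^2}{R^4}\le CJ .$$
This proves the bound. When $\mu=0$, we have $J_{\rm aff}\le1$, which gives the last assertion of (i).

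(ii) For $\mu=0$ and $s^2\ge1/2$, equation (2) gives
$$J_{\rm aff}\le\min\{1,1/P\}\le2D\le2J^* .$$
For sharpness, take $P=1$ and $s\to\infty$, so that $J_{\rm aff}\to1$. Let $\bar m=\mathbb E_d\big[|M|\,\big|\,|M|>\sqrt s\big]$, and use
$$X=\begin{cases}M,&|M|\le\sqrt s,\\ \operatorname{sgn}(M)/(2\bar m),&|M|>\sqrt s.\end{cases}$$
For $s\ge1$, we have $|X|\le|M|$, so the encoder is admissible.

The estimate $g_d(y)$ is a convex combination of the posterior means on the two regions. On the inner region, the posterior is $\mathcal N\big(s^2y/(1+s^2),\,s^2/(1+s^2)\big)$ restricted to an interval symmetric about zero. Its mean is therefore at most $|y|$ in absolute value. Its weight tends to zero for each $y$, since $\mathbb P_d(|M|\le\sqrt s)\to0$. On the outer region, the posterior mean is $\bar m\tanh(y/(2\bar m))\to y/2$.

Thus $g_d(y)\to y/2$ and $|g_d(y)|\le|y|$. Dominated convergence gives $J\to\mathbb E_e((M-W)/2)^2=1/2$.

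(iii) Take $s=1$ and $X=\mu^2\mathbf 1_{\{M>\sqrt\mu\}}$. The power is at most $\mu^4e^{-\mu/2}$, so this encoder is admissible for large $\mu$.

The estimate is a convex combination of $\mathbb E_d[M|M\le\sqrt\mu]\in[\sqrt\mu-1,\sqrt\mu]$ and $\mathbb E_d[M|M>\sqrt\mu]\in[\mu,\mu+1]$. For $y\le\mu^2/4$, the second has weight at most $e^{\mu^2-\mu^4/4}$. Moreover, $\mathbb P_e(Y>\mu^2/4)\le2e^{-\mu/2}$. Hence $J=O(\mu)$, whereas $J_{\rm aff}\ge D^2\mu^2$. ∎

## References

[1] T. J. Goblick, "Theoretical limitations on the transmission of data from analog sources," *IEEE Trans. Inf. Theory*, vol. 11, no. 4, pp. 558–567, 1965.

[2] E. Kazıklı, S. Sarıtaş, S. Gezici, and S. Yüksel, "Quadratic signaling with prior mismatch at an encoder and decoder: Equilibria, continuity, and robustness properties," *IEEE Trans. Autom. Control*, vol. 68, no. 2, pp. 705–720, 2023. Theorem numbers refer to arXiv:2101.00799.

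[3] T. Başar, "An equilibrium theory for multiperson decision making with multiple probabilistic models," *IEEE Trans. Autom. Control*, vol. 30, no. 2, pp. 118–132, 1985.

[4] R. Alonso and O. Câmara, "Bayesian persuasion with heterogeneous priors," *J. Econ. Theory*, vol. 165, pp. 672–706, 2016.

[5] E. Akyol, C. Langbort, and T. Başar, "Information-theoretic approach to strategic communication as a hierarchical game," *Proc. IEEE*, vol. 105, no. 2, pp. 205–218, 2017.

[6] H. Munif, V. S. Varma, and S. Lasaulce, "Strategic Gaussian signaling under linear sensitivity mismatch," arXiv:2602.19292, 2026.

[7] M. Gastpar, B. Rimoldi, and M. Vetterli, "To code, or not to code: Lossy source-channel communication revisited," *IEEE Trans. Inf. Theory*, vol. 49, no. 5, pp. 1147–1158, 2003.

[8] E. Akyol, K. Viswanatha, K. Rose, and T. Ramstad, "On zero delay source-channel coding," arXiv:1302.3660, 2013.

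[9] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, no. 1, pp. 131–147, 1968.

[10] S. Mitter and A. Sahai, "Information and control: Witsenhausen revisited," in *Learning, Control and Hybrid Systems*. Springer, 1999, pp. 281–293.

[11] P. Grover, S. Y. Park, and A. Sahai, "Approximately optimal solutions to the finite-dimensional Witsenhausen counterexample," *IEEE Trans. Autom. Control*, vol. 58, no. 9, pp. 2189–2204, 2013.

[12] Y. Lu and T. Li, "Linear optimality in the Witsenhausen's counterexample," arXiv:2610.25853, 2026.

[13] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," arXiv:1002.2271, 2010.

[14] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.
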